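\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{quoted}{Theorem}
\renewcommand{\thequoted}{\Alph{quoted}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Limit laws for the weight distribution\\ of a random linear code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the unfrustrated random satisfiability model of Caracciolo and Sportiello,
the degeneracies of the energy levels form the weight distribution of a random
linear code. We derive the limit law of their fluctuations, over a fixed field
$GF(q)$ and at a fixed rate in $(0,1)$. At relative weights in $(0,1)$ where
the mean degeneracy diverges, the standardized degeneracies converge jointly to
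an explicit Gaussian process, which may be degenerate if $q>2$. For $q=2$ they
are asymptotically independent, as in the Random Energy Model, from the
Gilbert--Varshamov distance up to the first linear programming bound. Between
this bound and $1/2$ they are correlated by a sine kernel, and the limit law
carries only a fraction of their variance.

We also obtain the fluctuations of the partition function at every complex
temperature outside finitely many circles and points, and the limit
distribution of its zeros. Besides the Gaussian and the frozen regimes of the
Random Energy Model there is a dual frozen regime, driven by the hyperloops of
extreme length, which contains all sufficiently high real temperatures. In the
frozen regimes the limit laws hold along subsequences.
\end{abstract}

\noindent
{\it keywords:} random linear codes, weight distribution, Random Energy Model,
duality, hyperloops, Fisher zeros.

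\section{Introduction}

\subsection{Motivations}

Caracciolo and Sportiello \cite{CS} studied the satisfiability problem whose
$M$ clauses are uniformly random linear equations in $N$ variables over
$GF(q)$, and solved it at zero temperature. They stressed two features. The
energies of linearly independent configurations are independent, which makes
the model a close relative of the Random Energy Model (REM) \cite{Der81}. And
a duality exchanges solutions with \emph{hyperloops}, that is, with linear
relations among the clauses. For the excited levels they computed the mean
degeneracies, and they left finite temperature to later work.

How far does the analogy with the REM go? It gives the right free energy at
real temperatures. On the other hand, a system with independent energies has no
hyperloops, so the duality should show up somewhere. We will see that it shows
up in the fluctuations, already at leading order.

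The question is also a basic one in coding theory. For $N<M$, the degeneracy
$S^{(n)}$ of the level $n$ is the number of words of weight $n$ in a random
linear code. Its mean and variance are textbook material. To our knowledge its
limit law has not been determined in the bulk of the spectrum, where the mean
is exponentially large. The natural guess is a Gaussian law with that mean and
that variance. This guess turns out to be wrong on a whole interval of
weights.

\subsection{Presentation of the material}

We fix $q$ and let $M\to\infty$ with $N/M\to\gamma\in(0,1)$. The results are
easiest to describe for $q=2$. Let $h$ be the binary entropy, and define three
numbers in $(0,\frac12)$ by
\[
h(\delta_{\rm GV})=1-\gamma,\qquad h(\delta^*)=\gamma,\qquad
\delta_{\rm LP}=\tfrac12-\sqrt{\delta^*(1-\delta^*)} .
\]
They are the Gilbert--Varshamov distances of the code and of its dual, and the
first linear programming bound of McEliece, Rodemich, Rumsey and Welch
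\cite{MRRW}. Let $Y_n$ be $S^{(n)}$, centred and divided by its standard
deviation, and let $n/M\to\delta$.
\begin{itemize}
\item For $\delta_{\rm GV}<\delta\le\delta_{\rm LP}$, the variables $Y_{n+k}$,
$k\in\mathbb Z$, converge to independent standard Gaussians.
\item For $\delta_{\rm LP}<\delta\le\frac12$, they converge to a stationary
Gaussian sequence with covariance
\begin{equation}\label{sine}
c_\delta(k)=2\cos\Big(\frac{\pi k}{2}\Big)\,\frac{\sin k\tau}{\pi k},
\qquad
\tau=\arcsin\frac{1-2\delta^*}{2\sqrt{\delta(1-\delta)}} .
\end{equation}
In particular the limit law of $Y_n$ has variance $2\tau/\pi<1$. For
$\gamma=\delta=\frac12$ this is about $0.57$.
\item At real inverse temperature $\beta>0$, the partition function has
Gaussian fluctuations on an interval of values of $\beta$. On \emph{both} sides
of this interval the fluctuations are, along subsequences, those of a Poisson
series.
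\item The zeros of the partition function have an explicit deterministic limit
distribution.
\end{itemize}

The paper is organized as follows:
\begin{enumerate}
\item The rest of this section recalls earlier work and fixes the notation.
\item The second section describes the model, its duality, and the regions of
the complex temperature plane which control the fluctuations.
\item The third section derives a central limit theorem for a class of
observables (Theorem~\ref{thclt}). This is the main technical step.
\item The fourth section deduces the law of the degeneracies, for every $q$
(Theorem~\ref{thlevels}).
\item The fifth section treats the partition function and its zeros
(Theorems~\ref{thZ} and~\ref{thzeros}).
\item The sixth section lists what is left open. An appendix states three
results that we quote.
\end{enumerate}
Each lemma and theorem is stated at the end of the derivation that proves it.

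\subsection{A prolog: moments of the weight distribution}

The exponential order of $S^{(n)}$ in a typical code is classical, and it
underlies the REM picture of random linear codes \cite{BF,Mon,MR}. At the edge
of the spectrum, Hao, Huang, Livshyts and Tikhomirov \cite{HHLT} showed that
the minimum distance has essentially the law it would have if non-proportional
words were independent. Doron \emph{et al.}\ \cite{DLM} recently proved
concentration of the number of words in all Hamming balls at once, above
capacity.

The closest work is that of Linial and Mosheiff \cite{LM}, who found for $q=2$
the asymptotics of the moments of $S^{(n)}$ of all orders $o(M/\log M)$.
Samorodnitsky \cite{Sam} extended their estimates to linear order, by relating
the moments to norms of Krawtchouk polynomials. The standardized moments agree
with Gaussian ones up to a finite order, after which the even ones are
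exponentially large in $M$. So they do not identify a limit law. Formula
(\ref{sine}) shows that even the second moment can differ from that of the
limit. For the analogous counting problem in random lattices, Str\"ombergsson
and S\"odergren \cite{SS} proved a central limit theorem when the mean is
subexponential in the dimension.

For the REM itself, the fluctuations are due to Bovier, Kurkova and L\"owe
\cite{BKL}. The complex phase diagram was predicted by Derrida \cite{Der91} and
established by Kabluchko and Klimovsky \cite{KK}. Our Section~\ref{secZ}
follows the scheme of these papers. Their Gaussian regime rests on
independence, for which we need a substitute.

The substitute is a double truncation. The large moments come from rare levels
and from rare hyperloops. Removing the first kind is a cutoff on the
observable, removing the second is a cutoff on its Fourier transform, and the
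two cutoffs do not commute. We show that they can nevertheless be imposed
together. A matroid decomposition then controls the moments of all orders.

\subsection{Nomenclature}

Throughout, $q$ is a fixed prime power, $\F=GF(q)$, $N/M\to\gamma\in(0,1)$ and
$\Delta=M-N$. The weight $|w|$ of $w\in\F^M$ is its number of non-zero entries.
With
\[
h(p)=-p\log_q\frac{p}{q-1}-(1-p)\log_q(1-p),
\]
the number $s_n=\binom Mn(q-1)^n$ of words of weight $n$ satisfies
\begin{equation}\label{stirling}
(M+1)^{-1}q^{Mh(n/M)}\le s_n\le q^{Mh(n/M)} .
\end{equation}
We put $a_n=q^{-\Delta}s_n$ and $a^*_n=q^{-N}s_n$.

An \emph{observable} is a function $g:\F^M\to\CC$ that depends only on the
weight. We write $\|g\|$ for the $\ell^2$ norm, and $(g,g')=\sum_wg(w)g'(w)$
for the \emph{bilinear} product. The functions
$u_n=s_n^{-1/2}\mathbf 1_{\{|w|=n\}}$ are an orthonormal basis of the
observables. Given a non-trivial additive character $\chi$ of $\F$, the Fourier
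transform is
\[
\hat g(y)=q^{-M/2}\sum_wg(w)\chi(w\cdot y).
\]
On observables it is a real unitary involution.

\section{The model}

\subsection{Description of the model}

An instance is a uniformly random $M\times N$ matrix $J$ over $\F$, and the
energy of $x\in\F^N$ is the number $|Jx|$ of violated clauses. This is the
unfrustrated model of \cite{CS}. The matrix has rank $N$ with probability
$\prod_{j=\Delta+1}^M(1-q^{-j})\to1$. Our theorems concern convergence in law,
so we condition on this event unless otherwise stated.

The image $C$ of $J$ is then a uniformly random subspace of $\F^M$ of dimension
$N$. The degeneracies and the partition function, at $z=e^{-\beta}$, are
\[
S^{(n)}=\#\{c\in C:|c|=n\},\qquad Z(z)=\sum_nS^{(n)}z^n .
\]
The hyperloops form the space $C^\perp=\ker J^T$, which is uniformly random of
dimension $\Delta$. Any $d$ linearly independent words all lie in $C$ with
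probability
\[
\pi_d=\prod_{i<d}\frac{q^N-q^i}{q^M-q^i}\le q^{-d\Delta},
\]
and $\pi_d\sim q^{-d\Delta}$ for fixed $d$. So for $n\ge1$ the mean of
$S^{(n)}$ is asymptotic to $a_n$, and is at most $a_n$. The same holds for the
hyperloops of weight $n$, with $a^*_n$.

\subsection{The duality between levels and hyperloops}

The fluctuation of an observable is
\[
X(g)=\frac{q^{\Delta/2}}{\sqrt{q-1}}
\Big(\sum_{c\in C\setminus0}g(c)-q^{-\Delta}\sum_wg(w)\Big).
\]
Let $X^*$ be the same expression with $C^\perp$ and $N$ in place of $C$ and
$\Delta$. We have
\[
\sqrt{q-1}\,X(g)=q^{\Delta/2}\sum_{c\in C}g(c)-q^{\Delta/2}g(0)-q^{N/2}\hat g(0),
\]
and Poisson summation reads $q^{\Delta/2}\sum_Cg=q^{N/2}\sum_{C^\perp}\hat g$.
Hence
\begin{equation}\label{duality}
X(g)=X^*(\hat g).
\end{equation}
This is the MacWilliams identity \cite{MacW}, and it is the form of the duality
that we need at finite temperature.

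To bound the second moment, group the non-zero words into lines $\ell$ through
the origin, and let $G_\ell$ be the sum of $g$ over $\ell\setminus0$. Since
$\pi_2\le\pi_1^2$, the variance of $\sum_{c\in C\setminus0}g(c)$ is
\begin{equation}\label{variance}
(\pi_1-\pi_2)\sum_\ell|G_\ell|^2-(\pi_1^2-\pi_2)\Big|\sum_\ell G_\ell\Big|^2
\le(q-1)q^{-\Delta}\|g\|^2 .
\end{equation}
Moreover $|\pi_1-q^{-\Delta}|\le q^{-M}$, so that
$|\E X(g)|\le(q^{-N/2}+q^{-\Delta/2})\|g\|$. For $M$ large and every observable
we obtain
\begin{equation}\label{L2}
\E|X(g)|^2\le2\|g\|^2 .
\end{equation}

Part of this second moment may be invisible in a typical instance. Suppose that
$\hat g$ is supported on a set $\Lambda$ of levels, and put
$\mu=\sum_{n\in\Lambda}a_n^*$. With probability at least $1-\mu$ no non-zero
hyperloop has its weight in $\Lambda$. On this event (\ref{duality}) and the
Cauchy--Schwarz inequality give
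$|X(g)|\le q^{-N/2}|\sum_y\hat g(y)|\le\sqrt\mu\,\|g\|$. We record this.

\begin{lemma}\label{leminv}
If $\|g\|\le1$ and $\hat g$ is supported on a set $\Lambda$ of levels with
$\sum_{n\in\Lambda}a^*_n\to0$, then $X(g)\to0$ in probability.
\end{lemma}

\subsection{The sphere of temperatures}

For $z\in\CC$ let $\psi_z$ be the unit vector of $\ell^2(\F)$ given by
\[
\psi_z(0)=(1+(q-1)|z|^2)^{-1/2},\qquad \psi_z(c)=z\,\psi_z(0)\quad(c\ne0).
\]
Let $\psi_\infty$ be the normalized indicator of $\F\setminus0$. The observable
$\Psi_z(w)=\prod_i\psi_z(w_i)$ is the normalized Boltzmann weight. Put
\[
p(z)=\frac{(q-1)|z|^2}{1+(q-1)|z|^2},\qquad z^*=\frac{1-z}{1+(q-1)z}.
\]
The map $z\mapsto z^*$ is an involution of the Riemann sphere, and $\hat\Psi_z$
equals $\Psi_{z^*}$ up to a phase. Under the probability measure $|\Psi_z|^2$
the weight is binomial with parameter $p(z)$. Under $|\hat\Psi_z|^2$ it is
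binomial with parameter $p(z^*)$. We divide the sphere according to whether
typical instances have levels and hyperloops of these weights:
\begin{gather*}
\cF=\{h(p(z))<1-\gamma\},\qquad \cF^*=\{h(p(z^*))<\gamma\},\\
\Omega=\{h(p(z))>1-\gamma,\ h(p(z^*))>\gamma\}.
\end{gather*}

The numbers $h(p(z))$ and $h(p(z^*))$ are the entropies, in base $q$, of
$|\psi_z|^2$ and $|\hat\psi_z|^2$. By Theorem~\ref{qent} their sum is at least
1. In case of equality $|\psi_z|^2$ is uniform on a coset of an additive
subgroup. Its support has $1$, $q-1$ or $q$ elements, and the size of a coset
divides $q$. So equality forces $h(p(z))\in\{0,1\}$. Since $0<\gamma<1$, the
compact sets
\begin{equation}\label{disjoint}
\{h(p(z))\le1-\gamma+\varepsilon\}\quad\text{and}\quad
\{h(p(z^*))\le\gamma+\varepsilon\}
\end{equation}
are disjoint for $\varepsilon=0$, and therefore for some $\varepsilon>0$.

A single level is a superposition of complex temperatures. Given $0<n<M$,
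choose $\rho_n>0$ with $p(\rho_n)=n/M$, and let $b_k$ be the binomial law with
parameters $M$ and $n/M$. Its mode is $n$, so $b_k\le b_n$ and
$b_n\ge1/(M+1)$. We have $\Psi_{\rho_ne^{i\theta}}=\sum_k\sqrt{b_k}\,
e^{ik\theta}u_k$. For a bounded function $\eta$ on the circle, with Fourier
coefficients $\eta_j=\int\eta(\theta)e^{ij\theta}\,d\theta/2\pi$, define
\begin{equation}\label{packet}
u_{n,\eta}=\frac1{\sqrt{b_n}}\int_{-\pi}^{\pi}\eta(\theta)\,e^{-in\theta}\,
\Psi_{\rho_ne^{i\theta}}\,\frac{d\theta}{2\pi}
=\sum_k\sqrt{\frac{b_k}{b_n}}\;\eta_{k-n}\,u_k .
\end{equation}
For $\eta=1$ this is $u_n$. Also $u_0=\Psi_0$ and $u_M=\Psi_\infty$.

For $1\le\omega\le M$, let $P_\omega$ and $P^*_\omega$ be the orthogonal
projections on
\[
\mathrm{span}\{u_n:a_n<\omega\}\qquad\text{and}\qquad
\mathrm{span}\{\hat u_k:a^*_k<\omega\}.
\]
For $M$ large, (\ref{stirling}) and (\ref{packet}) write each such $u_n$ as a
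superposition of vectors $\Psi_z$, with $z$ in the first set of
(\ref{disjoint}) and total mass at most $\sqrt{M+1}$. The same is true of each
such $\hat u_k$, with the second set. Distinct points give non-proportional
vectors $\psi_z$. By compactness there is $\vartheta<1$ such that
$|(\psi_z,\bar\psi_{z'})|\le\vartheta$ when $z$ lies in one set and $z'$ in the
other. So $|(u_n,\hat u_k)|\le(M+1)\vartheta^M$, and
$\|P_\omega P_\omega^*\|\le(M+1)^2\vartheta^M$. This proves

\begin{lemma}\label{lemangle}
$\|P_\omega P^*_\omega\|\to0$, uniformly in $1\le\omega\le M$.
\end{lemma}

For $q=2$, uncertainty principles of this kind for Hamming balls are studied by
Polyanskiy and Samorodnitsky \cite{PS}.

\section{Derivation of the Gaussian law from integer moments}

\subsection{Calculation of the moments}

In this subsection $J$ is not conditioned on its rank. Put
\[
\tilde X(g)=\frac{q^{\Delta/2}}{\sqrt{q-1}}\sum_{x\in\F^N}g(Jx).
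\]
Arrange $m$ replicas $x_1,\dots,x_m$ as the columns of an $N\times m$ matrix,
and let $D\subseteq\F^m$ be its row space, of dimension $d$. There are
$\prod_{i<d}(q^N-q^i)$ matrices with a given $D$. For each of them, the rows of
the $M\times m$ matrix $(Jx_1,\dots,Jx_m)$ are independent and uniform on $D$.
Therefore
\begin{equation}\label{moments}
\E\prod_{a=1}^m\tilde X(g_a)=(q-1)^{-m/2}\sum_{D}
\Big(\prod_{i<d}(1-q^{i-N})\Big)\,q^{\Delta(m/2-d)}\,T_D ,
\end{equation}
where
\[
T_D=T_D(g_1,\dots,g_m)=\sum_{W\in D^M}\prod_{a=1}^mg_a(W_a).
\]
Here $D^M$ is the space of $M\times m$ matrices with all rows in $D$, and $W_a$
is the $a$-th column of $W$. Counting by rank in this way is standard
\cite{CS,LM}. For fixed $m$ the number of terms is bounded.

For $A\subseteq\{1,\dots,m\}$ let $r(A)$ be the dimension of the projection of
$D$ on the coordinates in $A$. A \emph{basis} of $D$ will mean a set $B$ of
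coordinates with $|B|=r(B)=d$. If $B$ is a basis, $(W_a)_{a\in B}$ takes each
value exactly once as $W$ ranges over $D^M$. So, if $D$ has two disjoint bases
$B$ and $B'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CSch}
\sum_{W\in D^M}\prod_a|g_a(W_a)|\le
\prod_{a\in B\cup B'}\|g_a\|\prod_{a\notin B\cup B'}\|g_a\|_\infty .
\end{equation}
We call $D$ \emph{balanced} if $\{1,\dots,m\}$ is the disjoint union of two
bases.

\subsection{Unbalanced subspaces}

Suppose that, for some $\alpha\le1$ and every $a$,
\begin{equation}\label{flat}
\|g_a\|\le1,\qquad\|g_a\|_\infty\le\alpha\,q^{-\Delta/2},\qquad
\|\hat g_a\|_\infty\le\alpha\,q^{-N/2}.
\end{equation}
We split the replicas into two groups, and apply the duality to one group
only. Choose a set $A$ that maximizes $|A|-2r(A)$. Let $D_A$ be the projection
of $D$ on $A$. Let $D'$ be the space of the vectors of $D$ that vanish on $A$,
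seen as a subspace of $\F^{A^c}$. Its length is $m'=m-|A|$, its dimension is
$d'=d-r(A)$, and its rank function is $r'(Y)=r(A\cup Y)-r(A)$. The maximality
of $A$ gives
\begin{align}
|Y|&\ge2\big(r(A)-r(A\setminus Y)\big)&&\text{for }Y\subseteq A,\label{in1}\\
|Y|&\le2r'(Y)&&\text{for }Y\subseteq A^c.\label{in2}
\end{align}
In particular $s=|A|-2r(A)$ and $s'=2d'-m'$ are non-negative, and
$s'-s=2d-m$.

By (\ref{in1}) and Theorem~\ref{qedm}, $D_A$ has two disjoint bases. The rank
function $r^\perp$ of $D'^\perp$ satisfies
$r^\perp(A^c)-r^\perp(A^c\setminus Y)=|Y|-r'(Y)$, and this is at most $|Y|/2$
by (\ref{in2}). So $D'^\perp$ has two disjoint bases as well.

In the sum $T_D$, first fix the columns in $A$. The other columns then range
over a coset of $D'^M$. By Poisson summation, and by (\ref{CSch}) for
$D'^\perp$, the modulus of their sum is at most
\[
q^{M(d'-m'/2)}\sum_{V\in(D'^\perp)^M}\prod_{a\notin A}|\hat g_a(V_a)|
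\le q^{Ms'/2}\big(\alpha q^{-N/2}\big)^{s'}=\big(\alpha q^{\Delta/2}\big)^{s'} .
\]
We used that two bases of $D'^\perp$ leave out $m'-2(m'-d')=s'$ coordinates.
Now sum over the columns in $A$, using (\ref{CSch}) for $D_A$. This gives a
further factor $(\alpha q^{-\Delta/2})^s$, so
\[
|T_D|\le\alpha^{s+s'}q^{\Delta(d-m/2)} .
\]
If $s=s'=0$, then $m=2d$, and the full set $\{1,\dots,m\}$ is also a maximizer.
Taking it for $A$ shows that $D$ is balanced. Otherwise $s+s'\ge1$. We have
proved

\begin{lemma}\label{lemunbal}
If (\ref{flat}) holds and $D$ is not balanced, then
$q^{\Delta(m/2-d)}|T_D|\le\alpha$.
\end{lemma}

\subsection{Balanced subspaces}

Let $D$ be balanced, with bases $B$ and $B'$, and regard the coordinates $w_a$
as linear forms on $D$. If each form is proportional to another one, then $D$
is defined by equations $w_b=c_aw_a$, with $c_a\ne0$, along a perfect matching
of $\{1,\dots,m\}$. We call such a $D$ a \emph{pairing}. Each matching gives
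$(q-1)^{m/2}$ pairings. For each of them $T_D$ is the product of $(g_a,g_b)$
over the matched pairs, because observables are invariant under non-zero
scalars.

Suppose now that $D$ is not a pairing. On Boltzmann weights $T_D$ factorizes
over the clauses:
\[
T_D(\Psi_{z_1},\dots,\Psi_{z_m})=t_D(z_1,\dots,z_m)^M,\qquad
t_D=\sum_{w\in D}\ \prod_{a\in B}\psi_{z_a}(w_a)\prod_{b\in B'}\psi_{z_b}(w_b).
\]
The two products are unit vectors of $\ell^2(D)$, so $|t_D|\le1$. Assume that
all the $z_a$ are finite and non-zero, and that $|t_D|=1$. Then one product is
proportional to the conjugate of the other. Put $\zeta_a=z_a$ for $a\in B$, and
$\zeta_b=1/\bar z_b$ for $b\in B'$. Comparing with $w=0$, we get
\begin{equation}\label{funct}
\prod_{a:\,w_a\ne0}\zeta_a=1\qquad\text{for all }w\in D.
\end{equation}
We solve this equation by finite differences, as in the proof of the
Darmois--Skitovich theorem \cite{KLR}.

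Some form $w_a$ is proportional to no other one; say $a\in B$. Expand it in the
forms of $B'$, and pick $b\in B'$ with a non-zero coefficient. The three sets
\[
B\setminus\{a\},\qquad B'\setminus\{b\},\qquad\{b\}
\]
cover all the indices except $a$, and none of them spans $w_a$. So, given
$t_1,t_2,t_3\in\F\setminus0$, there are $v_1,v_2,v_3\in D$ such that $v_j$
vanishes on the $j$-th set and has $a$-th coordinate $t_j$. Write (\ref{funct})
at the eight points $\sum_{j\in I}v_j$, for $I\subseteq\{1,2,3\}$, and multiply
these equations with exponents $(-1)^{|I|}$. Every index other than $a$
cancels, and what remains is
\[
\zeta_a^{\,e}=1,\qquad e=\sum_{I:\ \sum_{j\in I}t_j=0}(-1)^{|I|}.
\]
We choose the $t_j$ as follows.
\begin{itemize}
\item For $q=2$, the triple $(1,1,1)$ gives $e=4$.
\item For $q=3$, the triple $(1,1,-1)$ gives $e=3$.
\item For $q=4$, a triple $(1,1,t)$ with $t\ne0,1$ gives $e=2$.
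\item For $q\ge5$, take $t_2\ne0,-t_1$ and $t_3\ne0,-t_1,-t_2,-t_1-t_2$. This
gives $e=1$.
\end{itemize}
With these values let $\cE=\{z:z^e=1\}$. This set is invariant under
$z\mapsto1/\bar z$, so $z_a\in\cE$. We have proved

\begin{lemma}\label{lembal}
If $D$ is balanced and is not a pairing, then $|t_D(z_1,\dots,z_m)|<1$ whenever
all the $z_a$ lie in $\CC\setminus(\{0\}\cup\cE)$.
\end{lemma}

The exceptional pairs $(q,e)=(2,4),(3,3),(4,2)$ are familiar from the
Gleason--Pierce theorem on divisible self-dual codes \cite{Ward}.

\subsection{Removal of the rare levels and hyperloops}

We call a sequence of observables $g$, indexed by $M$, \emph{regular} if
$\|g\|\le1$ and the following two conditions hold.
\begin{description}
\item[(R1)] $g=\int\Psi_z\,d\nu(z)$, where $\nu$ is a complex measure of total
variation at most $M$, supported in a compact set
$K\subset\CC\setminus(\{0\}\cup\cE)$ that does not depend on $M$.
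\item[(R2)] $\|P_\omega g\|+\|P^*_\omega g\|\to0$ for every fixed $\omega$.
\end{description}
The complex conjugate of a regular sequence is regular. Take a finite family of
regular sequences, closed under conjugation. By a diagonal argument, (R2) holds
for all of them with some $\omega=\omega(M)\to\infty$, $\omega\le M$.

For $g$ in the family, let $g'$ be its orthogonal projection on the observables
annihilated by both $P_\omega$ and $P_\omega^*$. The difference $g-g'$ lies in
the sum of the ranges of the two projections. On this sum, the operator
$P_\omega+P^*_\omega$ is bounded below by $1-\|P_\omega P^*_\omega\|$. By
Lemma~\ref{lemangle},
\[
\|g-g'\|^2\le
\frac{\|P_\omega g\|^2+\|P^*_\omega g\|^2}{1-\|P_\omega P^*_\omega\|}\to0 .
\]
By (\ref{L2}) we may replace $X(g)$ with $X(g')$. Since $a_0<1$ and $a^*_0<1$,
both $g'$ and $\hat g'$ vanish at the origin. So $X(g')=\tilde X(g')$ when $J$
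has rank $N$, and it is enough to study $\tilde X(g')$ for unconditioned $J$.

The function $g'$ has norm at most 1, is constant on each level, and vanishes
on the levels with $s_n<\omega q^\Delta$. Hence
$\|g'\|_\infty^2\le q^{-\Delta}/\omega$. In the same way
$\|\hat g'\|_\infty^2\le q^{-N}/\omega$. So (\ref{flat}) holds with
$\alpha=\omega^{-1/2}\to0$.

Apply (\ref{moments}) to $g_1',\dots,g'_m$, where the $g_a$ are members of the
family, with repetitions allowed. The unbalanced terms tend to zero by
Lemma~\ref{lemunbal}. A balanced $D$ has $d=m/2$, and by (\ref{CSch}) the
multilinear form $T_D$ has norm at most 1. So in these terms we may put $g_a$
back in place of $g_a'$, at a cost $o(1)$. If $D$ is not a pairing, let $K$ be
a compact set that serves in (R1) for the whole family. Then
\[
|T_D(g_1,\dots,g_m)|\le M^m\Big(\max_{K^m}|t_D|\Big)^M\to0
\]
by Lemma~\ref{lembal}. Only the pairings survive, and
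\[
\E\prod_{a=1}^m\tilde X(g'_a)=
\sum_{\text{matchings}}\ \prod_{\{a,b\}}(g_a,g_b)+o(1).
\]
This is Wick's formula. Gaussian laws are determined by their moments, so we
conclude:

\begin{theor}\label{thclt}
Let $g_1,\dots,g_k$ be regular sequences of observables such that all the
products $(g_a,g_b)$ and $(g_a,\bar g_b)$ converge. Then
$(X(g_1),\dots,X(g_k))$ converges in law to the centred Gaussian vector
$(G_1,\dots,G_k)$ of $\CC^k$ with
\[
\E\,G_aG_b=\lim(g_a,g_b),\qquad \E\,G_a\bar G_b=\lim(g_a,\bar g_b).
\]
\end{theor}

\section{Derivation of the law of the degeneracies}

\subsection{Levels with a diverging mean}

Let $n/M\to\delta\in(0,1)$ and $a_n\to\infty$. We study
\[
Y_n=X(u_n)=\frac{S^{(n)}-a_n}{\sqrt{(q-1)a_n}} .
\]
Its mean tends to 0. Its variance tends to 1, by the left side of
(\ref{variance}), because $\pi_1^2-\pi_2=O(\pi_1q^{-M})$ and $s_n=o(q^M)$. So
this normalization is equivalent to that of the introduction.

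The radius $\rho_n$ in (\ref{packet}) tends to the number $\rho>0$ with
$p(\rho)=\delta$. At $z=\rho e^{i\theta}$, the value of $p(z^*)$ is
\[
p_\delta(\theta)=1-\frac1q\Big|\sqrt{1-\delta}+\sqrt{(q-1)\delta}\;
e^{i\theta}\Big|^2 .
\]
Define
\begin{equation}\label{cov}
\Theta_\delta=\{\theta\in[-\pi,\pi]:h(p_\delta(\theta))>\gamma\},\qquad
c_\delta(k)=\int_{\Theta_\delta}e^{ik\theta}\,\frac{d\theta}{2\pi}.
\end{equation}
The function $p_\delta$ is a non-constant affine function of $\cos\theta$. So
the equation $h(p_\delta(\theta))=\gamma$ has finitely many solutions.

Fix $\varepsilon>0$, and write $1=\eta+\eta'+\eta''$ as a sum of three even
indicator functions on the circle:
\begin{itemize}
\item $\eta$ selects the angles with $h(p_\delta(\theta))\ge\gamma+\varepsilon$
that are at distance at least $\varepsilon$ from the arguments of the points of
$\cE$;
\item $\eta'$ selects the angles with
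$h(p_\delta(\theta))\le\gamma-\varepsilon$;
\item $\eta''$ selects the others, whose measure tends to zero with
$\varepsilon$.
\end{itemize}
Accordingly $Y_n=X(u_{n,\eta})+X(u_{n,\eta'})+X(u_{n,\eta''})$. We treat the
terms in reverse order.

Since $b_k\le b_n$, (\ref{packet}) and Parseval's identity give
$\|u_{n,\eta''}\|^2\le\int\eta''\,d\theta/2\pi$, and likewise for $\eta$ and
$\eta'$. By (\ref{L2}), the third term is small in $L^2$ when $\varepsilon$ is
small, uniformly in large $M$.

The transform $\hat u_{n,\eta'}$ is a superposition, of total mass at most
$\sqrt{M+1}$, of vectors $\Psi_{z^*}$ with
$h(p(z^*))\le\gamma-\varepsilon+o(1)$. By Hoeffding's inequality, its
restriction to the levels with $h(k/M)>\gamma-\varepsilon/2$ has exponentially
small norm. On the other levels $\sum_ka^*_k\to0$, by (\ref{stirling}). So
(\ref{L2}) and Lemma~\ref{leminv} give $X(u_{n,\eta'})\to0$ in probability.
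This is where variance is lost.

It remains to check that $u_{n,\eta}$ is regular. Condition (R1) is
(\ref{packet}). For fixed $j$ we have $b_{n+j}/b_n\to1$, so by dominated
convergence
\begin{equation}\label{local}
\Big\|u_{n,\eta}-\sum_j\eta_j\,u_{n+j}\Big\|\to0,
\end{equation}
where $u_k=0$ for $k\notin[0,M]$. For fixed $j$ we also have
$a_{n+j}\to\infty$, whence $\|P_\omega u_{n,\eta}\|\to0$. The levels with
$a_k^*<\omega$ have $h(k/M)\le\gamma+o(1)$, while $\hat u_{n,\eta}$ is a
superposition of vectors $\Psi_{z^*}$ with
$h(p(z^*))\ge\gamma+\varepsilon-o(1)$. Hoeffding's inequality then gives
$\|P_\omega^*u_{n,\eta}\|\to0$. This proves (R2).

Finally, consider two such sequences of levels, $n$ and $n'$. The corresponding
regular observables are real. If $n-n'=k$ is constant, they are built with the
same $\eta$, and by (\ref{local}) their product tends to
$\int\eta\,e^{ik\theta}d\theta/2\pi$. This tends to $c_\delta(k)$ as
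$\varepsilon\to0$. If $|n-n'|\to\infty$, the product tends to zero, again by
(\ref{local}). We apply Theorem~\ref{thclt}, and then let $\varepsilon\to0$.

\begin{theor}\label{thlevels}
Fix a prime power $q$, and let $N/M\to\gamma\in(0,1)$. Let $n_1,\dots,n_k$ be
sequences of levels with $n_i/M\to\delta_i\in(0,1)$ and $a_{n_i}\to\infty$.
Assume that each difference $n_i-n_j$ is either constant or divergent in
absolute value. Then $(Y_{n_1},\dots,Y_{n_k})$ converges in law to a centred
Gaussian vector. The covariance of the entries $i$ and $j$ is
$c_{\delta_i}(n_i-n_j)$, given by (\ref{cov}), if the difference is constant,
and is zero otherwise.
\end{theor}

\subsection{The binary case and the linear programming bound}

For $q=2$ we have $p_\delta(\theta)=\frac12-\sqrt{\delta(1-\delta)}\cos\theta$,
so that
\[
\Theta_\delta=\Big\{\theta:\ |\cos\theta|<
\frac{1-2\delta^*}{2\sqrt{\delta(1-\delta)}}\Big\}.
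\]
This set has full measure exactly when
$\min(\delta,1-\delta)\le\delta_{\rm LP}$, and then the limit is a white noise.
Otherwise it consists of two arcs of length $2\tau$, centred at $\pm\pi/2$, and
(\ref{cov}) becomes (\ref{sine}). The disjointness of the sets (\ref{disjoint})
implies $\delta_{\rm GV}<\delta_{\rm LP}$, so both regimes occur at every rate.
For $\gamma=\frac12$ the two thresholds are $0.110\ldots$ and $0.187\ldots$

In the second regime the spectrum is rigid. Indeed $\Theta_\delta$ misses an
arc, so by Runge's theorem the constant 1 is a uniform limit on $\Theta_\delta$
of finite combinations of $e^{i\theta},e^{2i\theta},\dots$ Hence, in the limit
process, $Y_n$ can be predicted with arbitrarily small error from finitely many
of $Y_{n+1},Y_{n+2},\dots$ Nothing of the kind happens with independent
energies.

For $q>2$ the set $\Theta_\delta$ can be empty. Theorem~\ref{thlevels} then
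says that $S^{(n)}-a_n=o(\sqrt{a_n})$ in probability.

\subsection{The edges of the spectrum}\label{secedge}

An \emph{edge} is a solution $\delta\in(0,1)$ of $h(\delta)=1-\gamma$. There is
one below $1-1/q$, and at most one above. Put
$\kappa=(q-1)(1-\delta)/\delta\ne1$. If $n/M\to\delta$, then
$\kappa_M=a_{n+1}/a_n\to\kappa$. So we can choose $n$ with $n/M\to\delta$ and
with $a_n$ bounded away from $0$ and $\infty$. Passing to a subsequence, we
assume
\begin{equation}\label{edge}
n/M\to\delta,\qquad a_n\to(q-1)\lambda,\qquad0<\lambda<\infty .
\end{equation}

The local statistics here are Poissonian, in agreement with \cite{HHLT}. We
give the short argument. The variable $S^{(n+j)}/(q-1)$ counts the lines of
weight $n+j$ in $C$. A joint factorial moment of these variables is the
expected number of $m$-tuples of distinct lines in $C$ with prescribed weights
$n+j_1,\dots,n+j_m$. Almost all the tuples of lines of $\F^M$ with these
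weights are linearly independent, and they contribute
$\prod_i\lambda\kappa^{j_i}+o(1)$.

A tuple of rank $d<m$ is determined by $d$ of its words and by boundedly many
coefficients. One of its other lines is spanned by a combination of $k\ge2$ of
these words. Since $\pi_ds_n^d=O(1)$, it is enough to show that a combination
of $k\ge2$ independent uniform words of weights $n+O(1)$ has weight $n+O(1)$
with probability $o(1)$. The uniform law on the level $n'$ is at most $M+1$
times the product law $|\Psi_z|^2$ with $p(z)=n'/M$. Under product laws, the
relative weight of the combination concentrates exponentially at the number
$\delta'$ given by
\[
1-\frac{q\delta'}{q-1}=\Big(1-\frac{q\delta}{q-1}\Big)^k .
\]
The number in parentheses has modulus in $(0,1)$, so $\delta'\ne\delta$. This
proves

\begin{lemma}\label{lempoisson}
Under (\ref{edge}), the variables $S^{(n+j)}/(q-1)$, $j\in\mathbb Z$, converge
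in finite-dimensional law to independent Poisson variables $\Pi_j$ with means
$\lambda\kappa^j$.
\end{lemma}

\section{The partition function at complex temperature}\label{secZ}

\subsection{Fluctuations}

Put
\[
L(z)=\sum_na_nz^n=q^{-\Delta}(1+(q-1)z)^M,\qquad
\sigma(z)^2=(q-1)\,q^{-\Delta}(1+(q-1)|z|^2)^M .
\]
Then $Z(z)-1-L(z)=\sigma(z)X(\Psi_z)$. For finite $z\in\Omega\setminus\cE$ the
sequence $\Psi_z$ is regular, by (\ref{stirling}) and Hoeffding's inequality.
We have $(\Psi_z,\bar\Psi_z)=1$. The product $(\Psi_z,\Psi_z)$ equals 1 if $z$
is real, and tends to 0 otherwise. So Theorem~\ref{thclt} applies.

The region $\cF$ is a union of discs of the Riemann sphere, one for each edge.
The disc $\cF_\delta$ is $\{\kappa|z|^2<1\}$ if $\kappa>1$, and is
$\{\kappa|z|^2>1\}$ if $\kappa<1$. Let $z\in\cF_\delta$, with $z\ne0,\infty$,
and assume (\ref{edge}). Call an integer $j$ \emph{inner} if $\kappa^j\ge1$,
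and \emph{outer} otherwise. With $a_k=0$ for $k\notin[0,M]$, define
\[
L_\delta(z)=\sum_{j\ \rm inner}a_{n+j}z^{n+j},\qquad
\xi(z)=\sum_{j\ \rm outer}\Pi_jz^j+\sum_{j\ \rm inner}(\Pi_j-\lambda\kappa^j)z^j .
\]
The first sum in $\xi$ has finitely many non-zero terms almost surely. The
second converges in $L^2$, because $z\in\cF_\delta$.

The sequence $a_k$ is log-concave, so
\begin{equation}\label{logconc}
a_{n+j}\le a_n\kappa_M^{\,j}\qquad\text{for all }j\in\mathbb Z .
\end{equation}
Split $z^{-n}(Z-1-L_\delta)$ according to the level $n+j$. The terms with
$|j|\le k$ converge by Lemma~\ref{lempoisson}. The outer terms with $|j|>k$ all
vanish, except with probability at most $a_n\sum\kappa_M^j$, the sum being over
these $j$. By (\ref{L2}), the inner terms with $|j|>k$ add up to a variable with
second moment at most $2(q-1)a_n\sum(\kappa_M|z|^2)^j$, the sum being now over
these inner $j$. Both bounds are geometric tails, which tend to zero as
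$k\to\infty$, uniformly in large $M$. Hence $z^{-n}(Z-1-L_\delta)$ converges in
law to $(q-1)\xi(z)$.

For the region $\cF^*$, let $Z^*(z)=\sum_{y\in C^\perp}z^{|y|}$ be the
partition function of the hyperloops. Poisson summation gives
\begin{equation}\label{macw}
Z(z)=L(z)\,Z^*(z^*).
\end{equation}
The space $C^\perp$ is a random code of rate $1-\gamma$, and $z\in\cF^*$ means
that $z^*$ lies in the region $\cF$ of this code. We collect the three cases.

\begin{theor}\label{thZ}
Fix a prime power $q$ and $z\in\CC$, and let $N/M\to\gamma\in(0,1)$.
\begin{enumerate}
\item If $z\in\Omega\setminus\cE$, then $(Z(z)-1-L(z))/\sigma(z)$ converges in
law to a standard Gaussian variable, real if $z$ is real and complex otherwise.
\item If $z\in\cF_\delta$ and $z\ne0$, then along any subsequence on which
(\ref{edge}) holds,
\[
\frac{Z(z)-1-L_\delta(z)}{(q-1)z^n}\to\xi(z)\qquad\text{in law.}
\]
\item If $z\in\cF^*$ and $z^*\ne0,\infty$, then $Z(z)/L(z)=Z^*(z^*)$ obeys the
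previous statement, with $z^*$ in place of $z$ and with $N$ and $\Delta$
exchanged.
\end{enumerate}
\end{theor}

The point $z=0$ lies in $\cF$, the point $z=1$ lies in $\cF^*$, and the closures
of these regions are disjoint. So the three regimes all occur at real
temperatures, for every $q$ and $\gamma$. For $q=2$ and $\gamma=\frac12$, the
Gaussian interval is $0.73\ldots<\beta<1.04\ldots$ In the REM the Gaussian
regime extends to infinite temperature \cite{BKL}. Here the shortest hyperloops
take over.

The set $\cE$ cannot be dropped. For $z\in\Omega\cap\cE$ the function
$c\mapsto z^{|c|}$ is a quadratic phase, and $Z(z)$ is a Gauss sum. So
$|Z(z)|^2$ is either zero or a power of the characteristic of $\F$, while
$\sigma^2=(q-1)q^N$ and $1+L=o(\sigma)$. A standard Gaussian limit is then
impossible.

\subsection{Free energy and zeros}

The exponential order of $|L(z)|$ is
\[
\ell(z)=\ln|1+(q-1)z|-(1-\gamma)\ln q .
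\]
The exponential order of the fluctuations in Theorem~\ref{thZ} is
\[
\varphi(z)=
\begin{cases}
\frac12\ln(1+(q-1)|z|^2)-\frac12(1-\gamma)\ln q&\text{on }\Omega,\\
\delta\ln|z|&\text{on }\cF_\delta,\\
\ell(z)+\delta'\ln|z^*|&\text{on }\cF^*.
\end{cases}
\]
In the last line $\delta'$ is the edge of $C^\perp$ whose disc contains $z^*$.

Inside $\cF_\delta$ consider the smaller disc $\{\kappa|z|<1\}$ if $\kappa>1$,
or $\{\kappa|z|>1\}$ if $\kappa<1$. Let $\cG$ be the union of these discs. Let
$\cG^*\subset\cF^*$ be the set of $z$ such that $z^*$ lies in the corresponding
set for $C^\perp$. By (\ref{logconc}), $L_\delta=O(|z|^n)$ on the smaller disc.
On the part of $\cF_\delta$ outside its closure, $L-L_\delta=O(|z|^n)$. Note
also that the function $L$ of the code $C^\perp$, evaluated at $z^*$, equals
$1/L(z)$.

Together with (\ref{macw}), these remarks show that for $z$ outside finitely
many circles and points,
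\begin{equation}\label{three}
Z(z)=\mathbf 1_{\{z\notin\cG^*\}}+\mathbf 1_{\{z\notin\cG\}}\,L(z)
+\Sigma_M\,(\xi_M+c_M).
\end{equation}
Here $\Sigma_M$ and $c_M$ are deterministic, $M^{-1}\ln|\Sigma_M|\to\varphi(z)$,
and $c_M$ is bounded. Every subsequence of $\xi_M$ has a further subsequence
that converges to one of the laws in Theorem~\ref{thZ}.

These laws have no atoms. For the Poisson series, the largest atom is at most
that of any single $\Pi_j$, and the means $\lambda\kappa^j$ are unbounded. So
$\xi_M$ is tight, and the probability that it falls in a deterministic disc of
radius $o(1)$ tends to zero. Exclude also the circle $\ell=0$, so that the first
two terms of (\ref{three}) cannot cancel. If their sum has exponential order
larger than $\varphi$, it dominates, by tightness. Otherwise $|Z|$ has
exponential order $\varphi$, by tightness and by the estimate on small discs.
In both cases $M^{-1}\ln|Z(z)|$ converges in probability to
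\begin{equation}\label{free}
f(z)=
\begin{cases}
\max\{0,\varphi(z)\}&\text{on }\cG,\\
\max\{\ell(z),\varphi(z)\}&\text{on }\cG^*,\\
\max\{0,\ell(z),\varphi(z)\}&\text{elsewhere.}
\end{cases}
\end{equation}

The functions $f_M=M^{-1}\ln|Z|$ are subharmonic, and are bounded above by
$\ln q+\max(0,\ln|z|)$. Realize all the codes on one probability space. By
Fubini's theorem, every subsequence has a further subsequence along which,
almost surely, $f_M\to f$ almost everywhere. By Theorem~\ref{qsub} the
convergence then holds in $L^1_{\rm loc}$. Finally, $\nabla^2f_M/2\pi$ is the
counting measure of the zeros of $Z$, divided by $M$. We obtain

\begin{theor}\label{thzeros}
Fix a prime power $q$, and let $N/M\to\gamma\in(0,1)$. Then $M^{-1}\ln|Z|$
converges in probability to the function (\ref{free}), both in
$L^1_{\rm loc}(\CC)$ and at every point outside finitely many circles and
points. The measure that gives mass $1/M$ to each zero of $Z$, with
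multiplicity, converges vaguely in probability to $\nabla^2f/2\pi$.
\end{theor}

On the open part of $\Omega$ where $\varphi>\max(0,\ell)$, the zeros have
density $(q-1)/\big(\pi(1+(q-1)|z|^2)^2\big)$. For $q=2$ this part contains
$\pm i$, so the zeros fill a two-dimensional region. Still for $q=2$, near
$z=-1$ the hyperloops determine the free energy itself:
\[
f(z)=\delta^*\ln|1+z|+(1-\delta^*)\ln|1-z|-(1-\gamma)\ln2 .
\]

\section{Conclusions}

For the observables considered here, the analogy of \cite{CS} with the REM
needs one correction. An observable splits into complex temperatures. Those in
$\Omega$ fluctuate as they would for independent energies, up to the factor
$q-1$ and the finite set $\cE$. Those in $\cF^*$ do not fluctuate on that scale,
because their variance is carried by hyperloops that a typical instance does
not have. A level $n$ involves a whole circle of temperatures. For $q=2$, as
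the level rises, this circle first touches $\cF^*$ at the linear programming
bound.

We have not treated the following cases.
\begin{enumerate}
\item Levels with $n/M\to1$, and the true scale of $S^{(n)}-a_n$ when
$\Theta_\delta$ is empty. Both questions arise only for $q>2$.
\item The law of $Z(z)$ on the boundaries of $\cF$ and $\cF^*$, and at the
points of $\Omega\cap\cE$.
\item The frustrated versions of the model, that is, the weight distribution of
a coset.
\end{enumerate}
Poisson summation also relates a random lattice to its dual. We expect a
similar loss of variance in the circle problem of \cite{SS} for large
exponential volumes, but we have no proof of this.

\appendix

\section{Results from matroid theory and analysis}

The first result is the base packing theorem of Edmonds \cite{Edm}, in the case
of two bases.

\begin{quoted}\label{qedm}
A matroid on a finite set $E$, with rank function $r$, has two disjoint bases
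if and only if $|Y|\ge2\big(r(E)-r(E\setminus Y)\big)$ for all $Y\subseteq E$.
\end{quoted}

The second is the entropic uncertainty principle with its equality case, for
which we refer to \"Ozayd{\i}n and Przebinda \cite{OP}.

\begin{quoted}\label{qent}
Let $\psi$ be a unit vector of $\ell^2(G)$, where $G$ is a finite abelian
group, and let $\hat\psi$ be its unitary Fourier transform. The Shannon
entropies of $|\psi|^2$ and $|\hat\psi|^2$ add up to at least $\log|G|$.
Equality holds only if $\psi$ is a multiple of a character times the indicator
of a coset of a subgroup.
\end{quoted}

The third is the compactness theorem for subharmonic functions
\cite[Theorem 4.1.9]{Hor}.

\begin{quoted}\label{qsub}
A sequence of subharmonic functions on $\CC$ that is uniformly bounded above on
compact sets either tends to $-\infty$ uniformly on compact sets, or has a
subsequence that converges in $L^1_{\rm loc}$.
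\end{quoted}

\begin{thebibliography}{99}

\bibitem{CS} S.~Caracciolo and A.~Sportiello, An exactly solvable random
satisfiability problem, \emph{J. Phys. A} {\bf 35} (2002) 7661;
arXiv:cond-mat/0206352.

\bibitem{Der81} B.~Derrida, Random-energy model: an exactly solvable model of
disordered systems, \emph{Phys. Rev. B} {\bf 24} (1981) 2613.

\bibitem{MRRW} R.~J.~McEliece, E.~R.~Rodemich, H.~Rumsey and L.~R.~Welch, New
upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,
\emph{IEEE Trans. Inform. Theory} {\bf 23} (1977) 157.

\bibitem{BF} A.~Barg and G.~D.~Forney, Random codes: minimum distances and
error exponents, \emph{IEEE Trans. Inform. Theory} {\bf 48} (2002) 2568.

\bibitem{Mon} A.~Montanari, The glassy phase of Gallager codes,
\emph{Eur. Phys. J. B} {\bf 23} (2001) 121.

\bibitem{MR} T.~Mora and O.~Rivoire, Statistical mechanics of error exponents
for error-correcting codes, arXiv:cond-mat/0606696.

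\bibitem{HHLT} J.~Hao, H.~Huang, G.~Livshyts and K.~Tikhomirov, Distribution of
the minimum distance of random linear codes, \emph{IEEE Trans. Inform. Theory}
{\bf 68} (2022) 6388.

\bibitem{DLM} D.~Doron, T.~Leonov, J.~Mosheiff, H.~Navas, N.~Resch and
J.~Ribeiro, Discrepancy for random linear codes, arXiv:2606.24471.

\bibitem{LM} N.~Linial and J.~Mosheiff, On the weight distribution of random
binary linear codes, \emph{Random Structures Algorithms} {\bf 56} (2020) 5;
arXiv:1806.08392.

\bibitem{Sam} A.~Samorodnitsky, Weight distribution of random linear codes and
Krawtchouk polynomials, \emph{Random Structures Algorithms} {\bf 65} (2024).

\bibitem{SS} A.~Str\"ombergsson and A.~S\"odergren, On the generalized circle
problem for a random lattice in large dimension, \emph{Adv. Math.} {\bf 345}
(2019) 1042.

\bibitem{BKL} A.~Bovier, I.~Kurkova and M.~L\"owe, Fluctuations of the free
energy in the REM and the $p$-spin SK models, \emph{Ann. Probab.} {\bf 30}
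(2002) 605.

\bibitem{Der91} B.~Derrida, The zeroes of the partition function of the random
energy model, \emph{Physica A} {\bf 177} (1991) 31.

\bibitem{KK} Z.~Kabluchko and A.~Klimovsky, Complex random energy model: zeros
and fluctuations, \emph{Probab. Theory Related Fields} {\bf 158} (2014) 159;
arXiv:1201.5098.

\bibitem{MacW} F.~J.~MacWilliams, A theorem on the distribution of weights in a
systematic code, \emph{Bell System Tech. J.} {\bf 42} (1963) 79.

\bibitem{PS} Y.~Polyanskiy and A.~Samorodnitsky, Improved log-Sobolev
inequalities, hypercontractivity and uncertainty principle on the hypercube,
\emph{J. Funct. Anal.} {\bf 277} (2019) 108280.

\bibitem{KLR} A.~M.~Kagan, Yu.~V.~Linnik and C.~R.~Rao, \emph{Characterization
Problems in Mathematical Statistics}, Wiley, 1973.

\bibitem{Ward} H.~N.~Ward, Divisible codes, \emph{Arch. Math.} {\bf 36} (1981)
485.

\bibitem{Edm} J.~Edmonds, Lehman's switching game and a theorem of Tutte and
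Nash-Williams, \emph{J. Res. Nat. Bur. Standards} {\bf 69B} (1965) 73.

\bibitem{OP} M.~\"Ozayd{\i}n and T.~Przebinda, An entropy-based uncertainty
principle for a locally compact abelian group, \emph{J. Funct. Anal.} {\bf 215}
(2004) 241.

\bibitem{Hor} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential
Operators I}, Springer, 1983.

\end{thebibliography}

\end{document}
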